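# A Converse Passivity Theorem for Power Sources: Singular Port-Hamiltonian Structure up to a Small Series Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which power sources converge to a prescribed non-equilibrium steady state under every passive load. The sources are control-affine and locally Lipschitz. The target is a compact manifold near which the drift is smooth, and without load it is exponentially stable and produces a nonzero output. Loads may be nonlinear and time-varying, and stability is uniform over loads in the sense of Popov. We prove that local asymptotic stability under all output strictly passive loads holds if and only if, behind every positive series resistance, the source has a smooth, strictly dissipative storage function that tends to $-\infty$ at the target. The source is then a singular port-Hamiltonian system. No controllability is assumed, the singularity is always at least logarithmic, and such functions certify every compact part of the region of attraction. We also determine, except for an equality case, when several such sources are locally stable on every passive network with a given port resistance. Each source must be able to absorb the total power available from the others.

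## I. Introduction

Motivated by the inverter controller in [2], Sandberg, Hassan, and Wu [1] recently proposed a mechanism that lets a system look passive while feeding a load forever. Their models satisfy a dissipation inequality everywhere except on the target set. In their continuous model, the storage function tends logarithmically to $-\infty$ there. This avoids the dissipation obstacle [3], which prevents a passive controller from sustaining a steady state that consumes power.

The construction raises two questions. Is the singularity a feature of these models, or is it forced on any source that must work with an unknown passive load? And can such sources be interconnected as freely as passive systems? For a large class of nonlinear sources, we show that the singularity is forced and that interconnection is limited by a sharp power budget.

For minimal linear systems, stability under all passive loads is equivalent to positive realness. This is Popov's hyperstability theorem [4]; see also [5]. Khong and van der Schaft [6] prove converses for a class of linear time-varying maps, and they leave a full state-space version and networks for further research. Stramigioli [7] shows that passive environments can extract arbitrarily much energy from a non-passive system. These results do not classify power sources, for which unbounded extraction is the intended behavior. Storage functions without a lower bound belong to the theory of cyclo-dissipativity [9], [10]. There they are obtained from an inequality over closed trajectories, under reachability and controllability assumptions. Here we obtain them from convergence, and controllability necessarily fails. Our construction draws on Willems' available storage [8], converse Lyapunov theory [11], and the smoothing of storage functions [12].

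We make three contributions:

1. *Converse theorem.* Under Assumption 1, asymptotic stability with every passive load is equivalent to the existence of a singular storage function, up to an arbitrarily small series resistance. The equivalence extends to compact subsets of the region of attraction (Theorem 1).
2. *Form of the singularity.* Behind that resistance, every such source is port-Hamiltonian off the target, with a singularity that is at least logarithmic. For smooth planar oscillators with a load-independent waveform, the first-order load coupling in [1] is the only nonzero possibility.
3. *Networks.* Two numbers per source decide local stability on all passive networks with a given port resistance, except in an equality case (Theorem 2). For a model from [1], this gives an explicit limit on the number of sources.

Section II defines the sources, loads, and storage functions. Section III proves the converse theorem, and Section IV describes the singularity. Section V treats networks, and Section VI concludes.

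*Notation.* The Euclidean norm is $|\cdot|$, and $|x|_{\mathcal S}$ is the distance from $x$ to $\mathcal S$. Gradients are column vectors, and $\dot H$ is the derivative of $H$ along solutions. Smooth means $C^\infty$.

## II. Sources, Loads, and Singular Storage

We first specify the sources and loads, and then the storage functions that will characterize stability.

### A. Sources and Passive Loads

Consider the source

$$\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{$\Sigma$}$$

with state $x\in\mathbb R^n$, injected current $u\in\mathbb R^m$, and voltage $y\in\mathbb R^m$. Inputs are locally square integrable. Solutions are defined on intervals $[0,T]$ or $[0,T)$, where the latter may be infinite. The following assumption holds throughout.

**Assumption 1.** The maps $f,g,h$ are locally Lipschitz. The target $\mathcal S\subset\mathbb R^n$ is a nonempty compact smooth submanifold without boundary, and $f$ is smooth near $\mathcal S$. For the unloaded system $\dot x=f(x)$:

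- (i) $\mathcal S$ is locally exponentially stable;
- (ii) no solution in $\mathcal S$ has $y(t)=0$ for all $t\ge0$.

Examples of targets are a DC operating point, a periodic orbit, and the ellipsoids of [1]. Condition (ii) says that the steady state can deliver power. We write $\mathcal D$ for the open basin of attraction of $\mathcal S$ without load.

Following Popov [4], we describe loads only through their energy balance. For $r,a\ge0$, let

$$w_{r,a}=y^\top u+r|u|^2-a.$$

A solution is *$(r,a)$-admissible from $(x_0,E)$* if $x(0)=x_0$ and, on its whole interval,

$$e(t):=E-\int_0^t w_{r,a}\,ds\ \ge\ 0. \tag{1}$$

For $r=a=0$, this holds with any passive load of initial energy $E$. For $r>0$, the load is output strictly passive, that is, passive behind a series resistance $r$. The parameter $a$ allows the load to contain a generator of power $a$. It is needed only for networks, and we write $r$ for $(r,0)$.

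**Definition 1.** The *region of attraction* $\mathcal A_{r,a}\subset\mathbb R^n\times[0,\infty)$ consists of the pairs $(x_0,E)$ from which every $(r,a)$-admissible solution is bounded and, if defined on $[0,\infty)$, converges to $\mathcal S$. The source is *$(r,a)$-stable* if:

- (i) for each $\varepsilon>0$ there is $\delta>0$ such that all admissible solutions with $|x_0|_{\mathcal S}\le\delta$ and $E\le\delta$ satisfy $|x(t)|_{\mathcal S}<\varepsilon$;
- (ii) $\{|x|_{\mathcal S}\le\delta_0\}\times[0,\delta_0]\subset\mathcal A_{r,a}$ for some $\delta_0>0$.

**Remark 1.** Simple loads already generate the admissible solutions. Suppose $a=0$ and $e>0$, and put $z=\sqrt{2e}$ and $\pi=u/z$. Then

$$\dot z=-\pi(t)^\top(y+ru),\qquad u=\pi(t)z.$$

This is one inductor behind a time-varying transformer and the resistance $r$, similar to the modulated interconnections in [3].

### B. Singular Storage Functions

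**Definition 2.** A *singular storage function for $(r,a)$* is a smooth function $H:\Omega\setminus\mathcal S\to\mathbb R$, where $\Omega$ is an open neighborhood of $\mathcal S$, such that:

- (i) $H(x)\to-\infty$ as $|x|_{\mathcal S}\to0$;
- (ii) with $H:=-\infty$ on $\mathcal S$, the set $\{x\in\Omega:H(x)\le0\}$ is compact;
- (iii) for some $c>0$, all $x\in\Omega\setminus\mathcal S$, and all $u\in\mathbb R^m$,

$$\nabla H^\top(f+gu)\le w_{r,a}-c. \tag{2}$$

If (i) and (iii) hold near $\mathcal S$, then (ii) can be arranged by shrinking $\Omega$ and adding a constant to $H$.

**Example 1 (The continuous model of [1]).** Let $\sigma=\frac12(x^\top Qx-1)$ with $Q\succ0$, and let $\mathcal S=\{\sigma=0\}$. Near $\mathcal S$, with constant matrices $\bar J=-\bar J^\top$, $R\succ0$, and $\bar B$, the model is

$$\dot x=(\bar J-\sigma R)Qx+M^2\sigma\bar Bu,\qquad y=\bar B^\top Qx.$$

It satisfies

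$$\dot\sigma=\sigma\,(-x^\top QRQx+M^2y^\top u). \tag{3}$$

Up to a constant, $M^{-2}\ln|\sigma|$ is therefore a singular storage function for $r=0$. This is the function in [1, Theorem 2]. ∎

## III. Stability and Singular Storage

Our main result shows that the mechanism in Example 1 is general.

**Theorem 1.** Let Assumption 1 hold, and let $a\ge0$.

- (i) If $H$ is a singular storage function for $(r,a)$, then $\Sigma$ is $(r,a)$-stable, and $\mathcal A_{r,a}$ contains every $(x_0,E)$ with $H(x_0)+E\le0$.
- (ii) Suppose $\Sigma$ is $(r_0,a)$-stable. For every $r>r_0$ and every compact $\mathcal K\subset\mathcal A_{r_0,a}$, there is a singular storage function for $(r,a)$ with $H(x)+E\le0$ on $\mathcal K$.

In particular, $\Sigma$ is $r$-stable for every $r>0$ if and only if it has a singular storage function for every $r>0$.

*Proof of (i).* No solution leaves $\mathcal S$. Indeed, suppose $x(t_0)\in\mathcal S$ and $x$ lies in $\Omega\setminus\mathcal S$ on $(t_0,t]$. Integrating (2) from $s$ to $t$ and letting $s\downarrow t_0$ gives the contradiction $H(x(t))=-\infty$.

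Now let $H(x_0)+E\le0$. By (1) and (2),

$$H(x(t))\le H(x_0)+E-ct \tag{4}$$

while the solution is in $\Omega$. It therefore stays in the compact set $\{H\le0\}$. On the part of this set where $|x|_{\mathcal S}\ge\varepsilon$, the function $H$ is bounded below. Hence (4) gives convergence. For any fixed $E$, it also gives $|x(t)|_{\mathcal S}<\varepsilon$ for all $t$ when $x_0$ is close enough to $\mathcal S$. ∎

The rest of this section proves (ii), so we assume that $\Sigma$ is $(r_0,a)$-stable. The difficulty is that a load can collect unbounded energy near $\mathcal S$ and return it much later. The hypothesis gives no explicit bound on that energy or on the convergence time.

### A. Charging the Load

We first show that stability for small $E$ implies stability for all $E$. The idea is to run a resistive load backward in time.

**Lemma 1.** For all $E\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that every $(r_0,a)$-admissible solution from $(x_0,E)$ with $|x_0|_{\mathcal S}\le\delta$ satisfies $|x(t)|_{\mathcal S}<\varepsilon$. Moreover, $f$ and the columns of $g$ are tangent to $\mathcal S$, so no solution enters or leaves $\mathcal S$.

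*Proof.* Let $\kappa=1/(1+2r_0)$, and let $\psi_t$ be the flow under $u=-\kappa y$. This load gives $w_{r_0,a}\le-\frac\kappa2|y|^2$, so it is admissible with zero energy. By stability, $\mathcal S$ is forward invariant under $\psi_t$. Its vector field is thus tangent to $\mathcal S$, and $\mathcal S$ is also backward invariant.

An orbit of $\psi_t$ with $y\equiv0$ is an unloaded solution. Assumption 1(ii), continuity, and compactness therefore give $T_0,\mu>0$ such that

$$\frac\kappa2\int_0^{T_0}|h(\psi_tx)|^2\,dt\ge\mu\quad\text{for all $x$ near }\mathcal S. \tag{5}$$

Choose an integer $j$ with $j\mu\ge E$. If $x_0$ is close to $\mathcal S$, so is its backward orbit over $[-jT_0,0]$. Start at $\psi_{-jT_0}(x_0)$ with zero energy and apply $u=-\kappa y$. By (5), we arrive at $x_0$ with $e\ge E$. We may then continue with any admissible solution from $(x_0,E)$. Definition 1(i), applied to the concatenation, proves the first claim.

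Every solution on a compact interval is admissible for some $E$. Thus every solution starting in $\mathcal S$ stays there, and $f+gu$ is tangent to $\mathcal S$ for all $u$. Uniqueness of solutions in both time directions finishes the proof. ∎

**Lemma 2.** Let $\mathcal B\subset\mathcal D$ be a compact neighborhood of $\mathcal S$. There are a locally Lipschitz function $L:\mathcal D\setminus\mathcal S\to\mathbb R$ and constants $\lambda,C>0$ such that, on $\mathcal B\setminus\mathcal S$,

$$L\le0,\qquad \big|L-2\ln|x|_{\mathcal S}\big|\le C,\qquad \dot L\le-\lambda+C|u|^2. \tag{6}$$

The last inequality holds almost everywhere along solutions.

*Proof.* Let $\varphi_t$ be the unloaded flow. By Assumption 1(i) and compactness, there is $T$ with $|\varphi_Tx|_{\mathcal S}^2\le\frac12|x|_{\mathcal S}^2$ on $\mathcal B$. Put

$$V(x)=\int_0^T|\varphi_tx|_{\mathcal S}^2\,dt.$$

This function is locally Lipschitz, smooth near $\mathcal S$, and comparable to $|x|_{\mathcal S}^2$ on $\mathcal B$ by Gronwall's inequality. Its derivative along $f$ is at most $-\frac12|x|_{\mathcal S}^2$.

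Since $\nabla V=0$ on $\mathcal S$, the Hessian of $V$ there annihilates tangent vectors, including the columns of $g$. Expanding about the nearest point of $\mathcal S$ gives $\nabla V^\top g=O(|x|_{\mathcal S}^2)$. Away from $\mathcal S$ we use the Lipschitz bound on $V$. Hence

$$\dot V\le\big(-\tfrac12+C'|u|\big)|x|_{\mathcal S}^2\quad\text{on }\mathcal B.$$

Take $L=\ln V-\max_{\mathcal B}\ln V$ and apply Young's inequality. ∎

### B. Uniform Convergence

Fix $r_1\in(r_0,r)$. For the rest of this section, *admissible* means $(r_1,a)$-admissible, $w:=w_{r_1,a}$, and $\mathcal A:=\mathcal A_{r_1,a}\supset\mathcal A_{r_0,a}$.

The set $\mathcal A$ contains $\mathcal S\times[0,\infty)$ and projects into $\mathcal D$. It is preserved by lowering $E$ and by passing from $(x_0,E)$ to $(x(t),e(t))$ along an admissible solution.

The next lemma shows that a long stay near $\mathcal S$ is irreversible, however much energy the load collects during it.

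**Lemma 3.** Let $0<\varepsilon\le\delta_0$, and let $\delta<\varepsilon$ be given by Definition 1(i) for $(r_0,a)$.

- (i) For each $E$ there is $\tau$ such that any admissible solution with initial energy at most $E$ and $|x(t)|_{\mathcal S}\le\delta$ on $[0,\tau]$ satisfies $|x(t)|_{\mathcal S}<\varepsilon$ for all $t$.
- (ii) Any admissible solution on $[0,\infty)$ that eventually satisfies $|x(t)|_{\mathcal S}\le\delta_0$ converges to $\mathcal S$.

*Proof.* (i): Suppose the distance first equals $\varepsilon$ at time $T$. Let $t^*$ maximize $q(t)=\int_0^tw_{r_0,a}\,ds$ over $[0,T]$. On $[t^*,T]$ the solution is $(r_0,a)$-admissible with zero energy. Thus $|x(t^*)|_{\mathcal S}>\delta$, and so $t^*>\tau$.

Since $q(t^*)\ge0$, admissibility gives $(r_1-r_0)\int_0^{t^*}|u|^2ds\le E$. Lemma 2 with $\mathcal B=\{|x|_{\mathcal S}\le\delta_0\}$ yields

$$-2C\le L(x(t^*))-L(x(0))\le-\lambda\tau+\frac{CE}{r_1-r_0}.$$

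This is false for large $\tau$.

(ii): Let the bound hold from time $T$. Choose $t_1\ge T$ with $e(t_1)\le\inf_{t\ge T}e(t)+\delta_0$. From $t_1$ on, the solution is admissible with energy $\delta_0$, and Definition 1(ii) applies. ∎

**Lemma 4.** Let $(\xi_j,E_j)\to(\xi,E)\in\mathcal A$. Let $x_j$ be admissible from $(\xi_j,E_j)$ on a compact interval, and continue it with $u=0$ as long as it exists. Then a subsequence converges, uniformly on bounded intervals, to an admissible solution from $(\xi,E)$ on $[0,\infty)$. Along this subsequence, $\limsup e_j(t_j)\le e(t)$ whenever $t_j\to t$.

*Proof.* For each integer $K>|\xi|$, let $t_j^K\le\infty$ be the first time at which $|x_j|=K$. Pass to a diagonal subsequence with $t_j^K\to t^K\le\infty$ for every $K$.

Where $|x|\le K$, we have $w\ge\frac{r_1}2|u|^2-C_K$. On bounded parts of $[0,t_j^K]$, the inputs are therefore bounded in $L^2$ and the states are equicontinuous. In particular, $t^K<t^{K+1}$ if $t^K$ is finite.

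Along a further subsequence, $x_j\to x$ uniformly and $u_j\to u$ weakly on compact subsets of $[0,\sup_Kt^K)$. The limit solves $\Sigma$ because the dynamics are affine in $u$. Weak lower semicontinuity of the $L^2$ norm gives the inequality for $e$, and hence admissibility.

If $t^K$ is finite, then $|x(t^K)|=K$. But $x$ is bounded since $(\xi,E)\in\mathcal A$, so some $t^K$ is infinite. ∎

For $\mathcal C\subset\mathcal A$, let $\mathcal R(\mathcal C)\subset\mathcal A$ be the set of all pairs $(x(t),e')$ with $0\le e'\le e(t)$, taken over admissible solutions from $\mathcal C$.

**Lemma 5.** The set $\mathcal A$ is open in $\mathbb R^n\times[0,\infty)$. If $\mathcal C\subset\mathcal A$ is compact, then admissible solutions from $\mathcal C$ are uniformly bounded and converge uniformly to $\mathcal S$. Moreover, $\mathcal R(\mathcal C)\cap\{|x|_{\mathcal S}\ge\varepsilon\}$ is compact for each $\varepsilon>0$.

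*Proof.* Fix $(\xi,E)\in\mathcal A$ and $\varepsilon\le\delta_0$. We claim that, for some $T$, all admissible solutions from a neighborhood of $(\xi,E)$ satisfy

$$|x(t)|\le T\ \text{ for all }t,\qquad |x(t)|_{\mathcal S}<\varepsilon\ \text{ for }t\ge T.$$

Otherwise there are solutions $x_j$, with initial data tending to $(\xi,E)$, that violate the claim for $T=j$. Let $x$ be their limit from Lemma 4. It converges to $\mathcal S$, so $|x(t)|_{\mathcal S}<\delta/2$ after some time $t_1$, with $\delta$ as in Lemma 3. Choose $\tau$ in Lemma 3(i) for the energy $e(t_1)+1$. For large $j$, that lemma applies to $x_j$ from time $t_1$. The $x_j$ are also uniformly bounded on $[0,t_1]$, a contradiction.

The claim and Lemma 3(ii) show that $\mathcal A$ is open. A finite cover of $\mathcal C$ gives the uniform statements. Points with $|x|_{\mathcal S}\ge\varepsilon$ are thus reached only within a bounded time, and Lemma 4 gives compactness. ∎

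### C. Construction of the Storage Function

*Proof of Theorem 1(ii).* We place a ceiling on the load energy and define the storage through the least initial energy needed to reach it.

*Step 1: The ceiling.* Since $\mathcal A$ is open, there is $\gamma>0$ such that

$$\mathcal C_0:=\{(x,E+3\gamma):(x,E)\in\mathcal K\}\cup(\mathcal S\times\{0\})\subset\mathcal A.$$

Choose compact sets $\mathcal C_j\subset\mathcal A$, $j\ge1$, such that every compact subset of $\mathcal A$ lies in one of them. Choose positive numbers $\varepsilon_j\to0$, and put

$$\mathcal R=\mathcal R(\mathcal C_0)\cup\bigcup_{j\ge1}\Big(\mathcal R(\mathcal C_j)\cap\{|x|_{\mathcal S}\le\varepsilon_j\}\Big)\subset\mathcal A.$$

Only finitely many terms meet $\{|x|_{\mathcal S}\ge\varepsilon\}$, so that part of $\mathcal R$ is compact by Lemma 5. The projection of $\mathcal R$ contains $\mathcal S$ and is therefore a compact subset of $\mathcal D$. Let $\mathcal B\subset\mathcal D$ be a compact neighborhood of it.

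There is a continuous $\Phi:\mathbb R^n\setminus\mathcal S\to[0,\infty)$, vanishing outside $\mathcal B$, such that

$$(x,e)\in\mathcal R\ \Rightarrow\ e<\Phi(x),\qquad \Phi(x)>0\ \Rightarrow\ (x,\Phi(x))\in\mathcal A. \tag{7}$$

Indeed, near a point outside the projection of $\mathcal R$, the constant $0$ works. Near any other point, a constant slightly above the largest $e$ in its fiber works, because $\mathcal R$ is compact over nearby points and $\mathcal A$ is open. The values allowed at each $x$ form an interval, so a partition of unity joins these local choices.

*Step 2: A continuous storage function.* Say that a solution *hits the ceiling* at time $T$ if $x(T)\notin\mathcal S$ and $e(T)\ge\Phi(x(T))$. For $x\notin\mathcal S$, let $G(x)$ be the infimum of those $E$ for which some admissible solution from $(x,E)$ hits the ceiling. Equivalently,

$$G(x)=\inf_{u,\,T\ge0}\ \max\Big\{\max_{0\le t\le T}\int_0^tw\,ds,\ \ \Phi(x(T))+\int_0^Tw\,ds\Big\}. \tag{8}$$

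Taking $T=0$ gives $0\le G\le\Phi$. By (7), solutions from $\mathcal C_0$ never hit the ceiling, so

$$G(x)\ge E+3\gamma\quad\text{for }(x,E)\in\mathcal K,\ x\notin\mathcal S. \tag{9}$$

Solutions from $\mathcal C_j$ can hit it only where $|x|_{\mathcal S}>\varepsilon_j$. By Lemma 5, this can happen only within a time that depends on $j$.

Next, $G\to\infty$ at $\mathcal S$. Given $E$, the set $\{|x|_{\mathcal S}\le\delta\}\times\{E\}$ lies in some $\mathcal C_j$ for small $\delta$. After shrinking $\delta$, Lemma 1 keeps all admissible solutions from this set within $\varepsilon_j$ of $\mathcal S$. They never hit the ceiling, so $G\ge E$ there.

For fixed $u$ and $T$, the expression in (8) is continuous on an open set of initial states. Hence $G$ is upper semicontinuous.

For lower semicontinuity, let $\xi_i\to\xi\notin\mathcal S$ and $G(\xi_i)\to E$. We must show $G(\xi)\le E$, which is clear if $\Phi(\xi)=0$. Otherwise $E\le\Phi(\xi)$ and (7) give $(\xi,E)\in\mathcal A$. Choose $E_i\to E$ and admissible solutions from $(\xi_i,E_i)$ that hit the ceiling. These initial data eventually lie in one $\mathcal C_j$, so the hitting times are bounded. Lemma 4 gives an admissible solution from $(\xi,E)$ that hits the ceiling. Thus $G$ is continuous.

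The set $\Omega:=\mathcal S\cup\{G>0\}\subset\mathcal B$ is therefore open. Concatenating solutions in (8) gives

$$G(x(0))\le\max\Big\{\max_{t\le T}\int_0^tw\,ds,\ \ G(x(T))+\int_0^Tw\,ds\Big\}.$$

Along a solution on $[0,T]$ in $\Omega\setminus\mathcal S$, the function $G$ has a positive minimum. Divide $[0,T]$ into pieces on which $\int|w|$ is below that minimum. On each piece the second term must be the larger one. Summing gives

$$-G(x(T))\le-G(x(0))+\int_0^Tw\,ds. \tag{10}$$

*Step 3: Strict dissipation.* Take $L$ from Lemma 2 for $\mathcal B$, and put

$$H_1=-G+\eta L+2\gamma.$$

The set $\{0<G\le\gamma\}$ stays away from $\mathcal S$. We can thus choose $\eta>0$ so that $\eta L\ge-\gamma/2$ on this set and $r_2:=r_1+\eta C<r$. By (6) and (10), solutions in $\Omega\setminus\mathcal S$ satisfy

$$H_1(x(T))-H_1(x(0))\le\int_0^T\ell(x,u)\,ds,\qquad \ell:=w_{r_2,a}-\eta\lambda. \tag{11}$$

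*Step 4: Smoothing.* We use inf-convolution and mollification; compare [12]. We claim that for each $\theta>0$ there is a smooth $H$ on $\Omega\setminus\mathcal S$ with

$$|H-H_1|<\theta,\qquad \nabla H^\top(f+gu)\le\ell+\theta(1+|u|). \tag{12}$$

Let $\mathcal O$ be open and relatively compact in $\Omega\setminus\mathcal S$. For $x\in\mathcal O$, put

$$H^\nu(x)=\min_z\Big\{H_1(z)+\frac{|x-z|^2}{2\nu}\Big\},$$

where $z$ ranges over a compact neighborhood of $\overline{\mathcal O}$ in $\Omega\setminus\mathcal S$. This function is Lipschitz. Any minimizer satisfies $|x-z|^2/\nu\le2(H_1(x)-H_1(z))$. As $\nu\to0$, we first get $z\to x$ and then $|x-z|^2/\nu\to0$, uniformly on $\mathcal O$. In particular, $H^\nu\to H_1$ uniformly.

Where $H^\nu$ is differentiable, its gradient is $p=(x-z)/\nu$. For small $\nu$ and all $z'$ near $z$, minimality gives

$$H_1(z')-H_1(z)\ge p^\top(z'-z)-\frac{|z'-z|^2}{2\nu}.$$

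Let $z'$ follow the solution from $z$ with constant input $u$. Then (11) yields $p^\top(f(z)+g(z)u)\le\ell(z,u)$. Since $|p||x-z|\to0$ and $f,g,h$ are locally Lipschitz, replacing $z$ by $x$ costs $o(1)(1+|u|)$. For fixed $\nu$, mollification adds an arbitrarily small error of the same form.

Thus (12) can be achieved on any relatively compact open subset, with any tolerance. Join such approximations $H^{(i)}$ by a locally finite partition of unity with compact supports, $H=\sum\chi_iH^{(i)}$. Then

$$\nabla H=\sum\chi_i\nabla H^{(i)}+\sum(H^{(i)}-H_1)\nabla\chi_i.$$

Choosing each local tolerance small enough proves (12).

Finally, take $\theta\le\gamma/2$ so small that $\theta(1+|u|)\le(r-r_2)|u|^2+\eta\lambda/2$ for all $u$. Then (2) holds with $c=\eta\lambda/2$, and $H\to-\infty$ at $\mathcal S$. We have $H>0$ on $\{0<G\le\gamma\}$, so $\{H\le0\}$ is a closed subset of the compact set $\mathcal S\cup\{G\ge\gamma\}$. By (9) and $L\le0$, we also have $H(x)+E\le0$ on $\mathcal K$. ∎

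## IV. The Form of the Singularity

We now derive the port-Hamiltonian representation and show that its singularity cannot be avoided.

### A. Port-Hamiltonian Representation

With a series resistance $r$, the terminal voltage is $y+ru$. The passage from a storage function to a gradient form is known algebra; see [13], [14].

**Corollary 1.** Let $\Sigma$ be $r_0$-stable, let $r>r_0$, and let $H$ be given by Theorem 1(ii). On $\Omega\setminus\mathcal S$, the source has the port-Hamiltonian form

$$\dot x=(J-R)\nabla H+(B-F)u,\qquad y+ru=(B+F)^\top\nabla H+ru,$$

where the matrices are locally Lipschitz, $J=-J^\top$, and $\begin{bmatrix}R&F\\F^\top&rI\end{bmatrix}\succ0$.

*Proof.* Put $p=\nabla H$ and $s=h-g^\top p$. Optimizing over $u$ in (2) gives

$$|s|^2\le4r(-p^\top f-c). \tag{13}$$

Thus $p^\top f<0$ and $p\ne0$. Define

$$J=\frac{fp^\top-pf^\top}{|p|^2},\quad R=-\frac{p^\top f}{|p|^2}I,\quad F=\frac{ps^\top}{2|p|^2},\quad B=g+F.$$

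Substitution verifies both equations. The Schur complement $rI-ss^\top/(-4p^\top f)$ is positive definite by (13). ∎

**Remark 2.** The resistance cannot be dropped in general. The ideal source $\dot x=-x$, $y=1+x$, with $\mathcal S=\{0\}$, is $0$-stable. No function satisfies $\dot H\le yu$ for all $u$, since $\dot H$ does not depend on $u$.

However, suppose $\Sigma$ is $0$-stable and $g$ is square and invertible off $\mathcal S$. Apply Theorem 1(ii) with $\mathcal K=\{|x|_{\mathcal S}\le\delta_0\}\times\{0\}$ and let $r\downarrow0$. From (13) and $p=g^{-\top}(h-s)$, we get $p\to g^{-\top}h$ locally uniformly on $\{0<|x|_{\mathcal S}<\delta_0\}$. The limit has zero integral around closed curves, so it is a gradient $\nabla H_0$. Then $y=g^\top\nabla H_0$ and $\dot H_0\le y^\top u$. In this case the source itself is cyclo-passive on that set.

### B. The Logarithmic Singularity

**Proposition 1.** Let $\Sigma$ be $r_0$-stable.

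- (i) Let $H$ be any $C^1$ function, defined near $\mathcal S$ but off $\mathcal S$, with $\dot H\le w_{r,0}$ for some $r\ge0$. Then $H(x)\le c_1\ln|x|_{\mathcal S}+C_1$ near $\mathcal S$, for some $c_1>0$ and $C_1$.
- (ii) Suppose there are $\delta,C_0,\lambda_0>0$ such that all $r_0$-admissible solutions with $|x_0|_{\mathcal S}\le\delta$ and $E\le\delta$ satisfy $|x(t)|_{\mathcal S}\le C_0\exp(-\lambda_0t)$. Then, for $a=0$, the function in Theorem 1(ii) can be chosen with $H(x)\ge c_2\ln|x|_{\mathcal S}-C_2$ near $\mathcal S$, for some $c_2>0$ and $C_2$.

*Proof.* (i): By increasing $r$ or $r_0$, we may assume $r=r_0$. The set $\mathcal S$ is asymptotically stable for the flow $\psi_t$ of Lemma 1. It thus attracts a small neighborhood $\{|x|_{\mathcal S}\le\delta\}$ uniformly.

Consequently, the backward orbit of any $x\notin\mathcal S$ in this neighborhood reaches distance $\delta$, at a first time $T$. By Gronwall's inequality, $T\ge\Lambda^{-1}\ln(\delta/|x|_{\mathcal S})$ for a Lipschitz constant $\Lambda$. The claim follows because (5) gives

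$$H(x)\le\max_{|z|_{\mathcal S}=\delta}H(z)-\mu\lfloor T/T_0\rfloor.$$

(ii): We revisit Step 1. By Lemma 5, admissible solutions from $\mathcal C_j$ stay within $\delta$ of $\mathcal S$ after some time $T_j$. Since $\dot e\le|y|^2/(4r_1)$, their energies are uniformly bounded up to $T_j$. Afterward $\dot e\le\bar P$, with $\bar P$ independent of $j$.

For $t>T_j$, let $t^*$ minimize $e$ on $[T_j,t]$. On $[t^*,t]$ the solution is admissible with zero energy, so $t-t^*\le\lambda_0^{-1}\ln(C_0/|x(t)|_{\mathcal S})$. Write $D(x)=\max\{0,-\ln|x|_{\mathcal S}\}$. It follows that, for some constants $K_j\ge0$,

$$e\le K_j+(\bar P/\lambda_0)D(x)\quad\text{on }\mathcal R(\mathcal C_j).$$

Choose $\varepsilon_j\le\exp(-K_j)$. Then (7) remains true when $\Phi$ is replaced by its minimum with $K_0+1+(1+\bar P/\lambda_0)D$. The claim follows from $H\ge-\Phi+\eta L$ and (6). ∎

For planar oscillators whose steady-state waveform does not depend on the load, even the form of (3) is forced.

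**Proposition 2.** Let $n=2$, and let $\mathcal S=\{\sigma=0\}$ be a periodic orbit. Suppose $f,g,\sigma$ are smooth near $\mathcal S$, with $\nabla\sigma\ne0$ and $g=0$ on $\mathcal S$. Write

$$\dot\sigma=\sigma\,(\alpha(x)+\beta(x)^\top u).$$

Then $\Sigma$ is $r$-stable for every $r>0$ if and only if $\beta=M^2h$ on $\mathcal S$ for a constant $M\ge0$.

*Proof.* The motion on $\mathcal S$ does not depend on $u$. Write $\langle\cdot\rangle$ for the mean over one period.

Suppose $\beta$ is not a nonnegative multiple of $h$ on $\mathcal S$. Separation in $L^2$ gives a function $u$ on $\mathcal S$ with $\langle h^\top u\rangle\le0<\langle\beta^\top u\rangle$. After subtracting a small multiple of $h$ and smoothing, both inequalities are strict. Scale $u$ so that $\langle\alpha+\beta^\top u\rangle>0$, and then choose $r>0$ with $\langle w_{r,0}\rangle<0$.

Extend $u$ to a smooth feedback. In a thin annulus around $\mathcal S$, each period increases $\ln|\sigma|$ by at least a fixed amount and has $\int w_{r,0}<0$. Solutions starting off $\mathcal S$, arbitrarily close to it, thus leave the annulus while remaining admissible for one fixed $E$. By Lemma 1, $\Sigma$ is not $r$-stable.

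Conversely, let $\beta=M^2h$ on $\mathcal S$. Assumption 1(i) gives $\langle\alpha\rangle<0$. Choose a smooth $\chi$ with $\dot\chi=\langle\alpha\rangle-\alpha$ on $\mathcal S$. Then

$$\frac d{dt}\big(\ln|\sigma|+\chi\big)=\langle\alpha\rangle+M^2y^\top u+O(|\sigma|)(1+|u|).$$

If $M>0$, divide by $M^2$. If $M=0$, multiply by a large constant depending on $r$. In both cases (2) holds near $\mathcal S$, and Theorem 1(i) applies. ∎

## V. Networks of Sources

Passive systems can be combined by adding their storage functions. This fails for singular ones, since the sum tends to $-\infty$ as soon as one source reaches its target. That source can then supply the power to hold another away from its own target.

Fix $r>0$. Let $\Sigma_1,\dots,\Sigma_N$ satisfy Assumption 1, and let each be $r_0$-stable for some $r_0<r$. The *group* is their product, with stacked ports and target $\mathcal S_1\times\dots\times\mathcal S_N$. Its $r$-stability means local asymptotic stability on every passive network with series resistance $r$ at each port.

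Let $\Pi_k(T)$ be the supremum of $-\int_0^Tw_{r,0}\,dt$ over solutions of $\Sigma_k$ in $\mathcal S_k$. Define the *available power* and the *absorption capacity* by

$$P_k=\lim_{T\to\infty}\frac{\Pi_k(T)}T,\qquad A_k=\sup\{a\ge0:\ \Sigma_k\text{ has a singular storage function for }(r,a)\}.$$

The function $\Pi_k$ is subadditive, so the limit exists and $\Pi_k(T)\ge P_kT$. By (5), applied with $r$ in place of $r_0$,

$$0<P_k\le\bar P_k:=\max_{\mathcal S_k}|h_k|^2/(4r).$$

Theorem 1 and the margin $c$ in (2) give $0<A_k\le\infty$. Both numbers depend only on $\Sigma_k$ and $r$.

**Theorem 2.** Under the assumptions of this section:

- (i) If $A_k>\sum_{l\ne k}P_l$ for every $k$, then the group is $r$-stable.
- (ii) If the group is $r$-stable, then $A_k\ge\sum_{l\ne k}P_l$ for every $k$.

*Proof.* (i): Choose $\eta>0$ with $a_k:=\sum_{l\ne k}(P_l+\eta)<A_k$ for all $k$. We claim that there are $\varepsilon,C>0$ such that every solution of $\Sigma_l$ within $\varepsilon$ of $\mathcal S_l$ satisfies

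$$-\int_0^tw_{r,0}\,ds\le(P_l+\eta)t+C. \tag{14}$$

Choose $T$ with $\Pi_l(T)\le(P_l+\eta/2)T$, and divide time into windows of length $T$. On a window with $\int w_{r,0}\le0$, the $L^2$ norm of $u$ is uniformly bounded. Apply the same input from the point of $\mathcal S_l$ nearest to the window's initial state. This solution stays in $\mathcal S_l$ by Lemma 1, and within $O(\varepsilon)$ of the original by Gronwall's inequality. For small $\varepsilon$, each full window therefore contributes at most $(P_l+\eta)T$. The last, incomplete window contributes a bounded amount. This proves (14).

Consider an $r$-admissible solution of the group with $E\le1$. While every source is within $\varepsilon$ of its target, (14) shows that source $k$ is $(r,a_k)$-admissible with energy $1+NC$. It has a singular storage function for $(r,a_k)$. By (4), initial states close enough to the targets keep every source within any prescribed distance below $\varepsilon$. Hence (14) never ceases to apply, and (4) also gives convergence.

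(ii): We first show that each $\Sigma_l$ has a solution in $\mathcal S_l$ with

$$\int_0^tw_{r,0}\,ds\le-P_lt\quad\text{for all }t\ge0. \tag{15}$$

The argument is that of Pliss' lemma [15]. For large $T$, take a solution in $\mathcal S_l$ with $-\int_0^Tw_{r,0}\,ds\ge P_lT-1$, and put

$$q(t)=-\int_0^tw_{r,0}\,ds-(P_l-T^{-1/2})t.$$

Then $q(0)=0$, $q(T)\ge\sqrt T-1$, and $\dot q\le\bar P_l$. A minimizer $t_0$ of $q$ therefore satisfies $T-t_0\ge(\sqrt T-1)/\bar P_l$. Restarted at $t_0$ with zero energy, the solution has $e(t)\ge(P_l-T^{-1/2})t$ on $[0,T-t_0]$. Letting $T\to\infty$ in Lemma 4, with $r_1=r$ and $a=0$, gives (15).

Fix $k$ and put $a=\sum_{l\ne k}P_l$. Combine any $(r,a)$-admissible solution of $\Sigma_k$ with the solutions (15) of the other sources. The result is $r$-admissible for the group, with the same initial energy. Thus $\Sigma_k$ is $(r,a)$-stable.

By Theorem 1(ii), $\Sigma_k$ has a singular storage function $H'$ for $(r',a)$, for every $r'>r$. It also has one, $H''$, for $(r'',0)$, where $r''\in(r_0,r)$ is fixed. With $\theta=(r-r'')/(r'-r'')$, the function $\theta H'+(1-\theta)H''$ satisfies (2) near $\mathcal S_k$ for $(r,\theta a)$. Hence $A_k\ge\theta a$, and $\theta\to1$ as $r'\downarrow r$. ∎

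**Corollary 2.** Let a source satisfy the assumptions of this section. Groups of $N$ copies are $r$-stable for every $N$ if and only if $A=\infty$. In that case, for each $\bar u$, all solutions that start close enough to $\mathcal S$ and have $|u(t)|\le\bar u$ converge to $\mathcal S$, whether or not the load is passive.

*Proof.* The first claim follows from Theorem 2 and $P>0$. For the second, choose $a$ so that $w_{r,a}\le0$ whenever $|x|_{\mathcal S}\le1$ and $|u|\le\bar u$. Then apply Theorem 1(i). ∎

Thus a source that can be replicated without limit must converge locally with no help from the passivity of the network.

**Example 2 (How many sources can share a network).** In Example 1, take $Q=\bar B=I$ and $R=\rho I$, and put $b=\rho/M^2$. Since $|y|=1$ on $\mathcal S$, we have $P=1/(4r)$.

For $H=(1+2rb)M^{-2}\ln|\sigma|$, equation (3) gives

$$w_{r,a}-\dot H=r|u-bx|^2+(b+rb^2)|x|^2-a.$$

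Hence $A\ge b+rb^2$. On the other hand, the input $u=bx$ holds $\sigma$ at any small nonzero value. Every storage function is bounded on that sphere, so (2) forces $a\le(b+rb^2)|x|^2$ there. Therefore $A=b+rb^2$.

By Theorem 2, a group of $N$ copies is $r$-stable if

$$N<\Big(1+\frac{2r\rho}{M^2}\Big)^2,$$

and it is not $r$-stable if the reverse strict inequality holds. For $M=3$ and $\rho=1$, two sources already require $r\ge\frac92(\sqrt2-1)\approx1.86$. For fixed $r$ and $\rho$, two sources fail once $M$ is large, which is the regime in which the model approaches the singular system of [1].

A static network attains this threshold. For a unit vector $\pi\in\mathbb R^N$, let $u_k=-\pi_k\sum_l\pi_ly_l/r$. This is a resistor behind ideal transformers, and it has $w_{r,0}=0$. The minimum of $\pi_1\sum_l\pi_l$ over unit vectors is $(1-\sqrt N)/2$. For the minimizer, along the motion in which all $x_k$ coincide on $\mathcal S$, equation (3) gives $\sigma_1$ the growth rate

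$$M^2\Big(\frac{\sqrt N-1}{2r}-b\Big).$$

This is positive exactly when $N>(1+2rb)^2$. ∎

## VI. Conclusions

Under Assumption 1, and up to an arbitrarily small series resistance, singular storage is necessary and sufficient for asymptotic stability of a power-delivering steady state under every passive load. The mechanism of the continuous model in [1] is therefore present in every such source, including those with smooth vector fields. Unlike passivity, this property is not automatically preserved in networks. Each source needs enough absorption capacity to cover the power available from the others.

The results do not cover discontinuous vector fields, such as the sliding-mode models in [1]. They also concern a prescribed target and the full class of passive loads. Smaller load classes, such as linear time-invariant ones, and steady states that move with the load, as in droop control, require a separate analysis. The equality case in Theorem 2 remains open.
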